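# The Tangent Field as an Accelerator: Limits of Parameterization in Gaussian Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffman & Ma (2020) argued that black-box variational inference (BBVI) should rarely be much faster than Langevin dynamics (LD), because the two differ only by gradient noise and by a tangent field that comes from the parameterization. We determine how much these two exceptions can be worth. Our targets are centered Gaussians on $\mathbb R^d$ with covariance between $I$ and $\kappa I$, on which unadjusted LD needs $\Omega(\kappa)$ steps. Let $g=\lfloor d^2/4\rfloor$. Under a stability condition, with the KL divergence kept at $O(d\log\kappa)$, every parameterization with $N\ge d(d+1)/2$ parameters needs $\tilde\Omega(\kappa^{g/N})$ steps of exact gradient descent, or $\tilde\Omega(\kappa^{g/(2N)})$ stochastic steps. For fixed $d$, $N$ and batch size, we construct randomized parameterizations that attain both bounds up to a factor $\kappa^\varepsilon$, with $N-1$ in place of $N$. In particular, single-sample BBVI with no momentum and no more parameters than a Cholesky factor can converge in $\kappa^{1/4+\varepsilon}$ steps. We also prove a bound that needs no stability condition. For $d\ge3$, every coordinate system on covariance matrices has a target at which the Hessian's condition number is $\tilde\Omega(\kappa^{1/2-1/(2d-2)})$.

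## 1. Introduction

Variational inference approximates a posterior by optimizing over a parametric family, whereas Markov chain Monte Carlo moves samples directly. Hoffman & Ma (2020) connected the two. They showed that a BBVI step is the Langevin velocity field passed through the derivative of the flow with respect to its parameters, which they call the tangent field. On an ill-conditioned Gaussian they found one parameterization slower than Langevin, one comparable, and one much faster.

This raises a question: *if we may choose any parameterization, how fast can plain gradient descent be?*

Later analyses fix the parameterization. With a linear scale matrix and the sticking-the-landing (STL) estimator (Roeder et al., 2017), BBVI converges on realizable targets in $O(d\kappa^2\log(1/\epsilon))$ steps (Domke et al., 2023; Kim et al., 2024). Some nonlinear scales lose strong convexity (Kim et al., 2023). Park et al. (2026) obtain $\sqrt\kappa$ by adding momentum. They also prove a $\kappa^{1-o(1)}$ query lower bound for non-Gaussian targets in growing dimension. Query bounds cannot answer our question, since $d$ gradient evaluations determine a centered Gaussian. We know of no earlier rate, upper or lower, for the best parameterization of BBVI.

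Write $n=d(d+1)/2$ and $g=\lfloor d^2/4\rfloor$. Our results, all for centered Gaussian targets, are as follows.

- Stable runs with $N\ge n$ parameters need about $\kappa^{g/N}$ exact-gradient steps, or $\kappa^{g/(2N)}$ stochastic steps (Theorem 1).
- For fixed $d$, $N$ and batch size, both exponents can be approached, with $N-1$ in place of $N$ (Theorem 2). Thus the best use of gradient noise is polynomially faster than the best stable descent with exact gradients.
- Rotation-equivariant matrix parameterizations of any depth, started at multiples of the identity, need about $\kappa$ stable exact-gradient steps, as LD does (Proposition 1).
- For $d\ge3$, no coordinate system makes the objective well conditioned at every target (Theorem 3).

The comparison with LD therefore survives for exact gradients and symmetric parameterizations. In general it fails by a power of $\kappa$, which we determine to within one parameter.

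## 2. The Tangent Field as a Preconditioner

Let $d\ge2$. The target is $p=\mathcal N(0,\Sigma^*)$ with precision $\Lambda^*$, where
$$\Sigma^*\in\mathcal C_\kappa=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}.$$
A *parameterization* is a $C^2$ map $A$ from an open set $\Omega\subseteq\mathbb R^N$ to the invertible $d\times d$ matrices. It defines $q_\phi=\mathcal N(0,\Sigma(\phi))$ with $\Sigma(\phi)=AA^\top$. Put
$$S=A^\top\Lambda^*A,\qquad J_v=A^{-1}\partial_vA .$$
The matrix $J_v$ is the tangent field in direction $v$, in whitened coordinates. The objective $f=\mathrm{KL}(q_\phi\|p)$ satisfies
$$
\begin{aligned}
f&=\tfrac12(\operatorname{tr}S-d-\log\det S),\qquad \partial_vf=\operatorname{tr}[(S-I)J_v],\\
\partial_v^2f&=\operatorname{tr}[J_v^\top SJ_v+J_v^2+(S-I)A^{-1}\partial_v^2A].
\end{aligned}\tag{1}
$$
We study the iteration
$$\phi_{t+1}=\phi_t-\eta\hat g_t,\qquad \langle\hat g_t,v\rangle=\operatorname{tr}[(S-I)J_vZ_t].\tag{2}$$
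We borrow Hoffman and Ma's names for its two regimes. In the *open-box* regime $Z_t=I$, so the gradient is exact. In the *black-box* regime $Z_t=\frac1B\sum_{i=1}^Bz_iz_i^\top$ for fresh standard normal vectors $z_i$. This is the STL estimator with batch size $B$.

### 2.1. Stable Runs

A lower bound needs some restriction on the step size. If the parameter is the precision matrix, one exact step of size $2$ from $I$ lands on $\Lambda^*$, although that fixed point is unstable when $\Sigma^*$ has a large eigenvalue.

**Definition 1.** Let $\Delta\ge1$. A run is *$\Delta$-stable* if:

- (a) $f\le\Delta$ at every iterate;
- (b) the closed ball of radius $\sqrt\eta$ about each iterate lies in $\Omega$, and on it $\eta\|J_v\|_F^2\le1$ for all unit $v$;
- (c) in the open-box regime, each step decreases $f$ by at least $\frac\eta2\|\nabla f\|^2$.

The usual Langevin initialization $\mathcal N(0,I)$ has $f\le\frac d2\log\kappa$, so we have $\Delta=d\log\kappa$ in mind. At a minimizer, linear stability requires $\eta\|\frac12(J_v+J_v^\top)\|_F^2\le1$. Condition (b) asks this of $J_v$ itself, near the whole run. For the linear scale $A=\phi$, it holds when $\eta\le\sigma_{\min}(A)^2/4$ at the iterates. Condition (c) holds when $f$ is $(1/\eta)$-smooth along each step.

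## 3. Implications

We first explain the exponents informally. The proofs are in the appendices.

A target with $\lfloor d/2\rfloor$ wide directions is specified by a point of a $g$-dimensional Grassmannian, and that point must be found to within an angle $\kappa^{-1/2}$. There are therefore about $\kappa^{g/2}$ distinguishable targets. Stability gives each one its own ball of radius about $\sqrt\eta$ in parameter space. Most of these balls lie at least $D\approx\kappa^{g/(2N)}$ radii from the initialization.

A descent method pays for motion out of a bounded supply of KL divergence, so it needs about $D^2$ steps to go that far. A stochastic method can draw energy from its noise, and may need only about $D$.

In continuous time, reparameterization can reproduce mirror flows (Amid & Warmuth, 2020), in general by way of Nash embedding (Li et al., 2022b). The count above shows what a stable step size adds: imitating the natural gradient (Amari, 1998) takes room.

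To attain the bounds, we build a search procedure into $A$. Programming gradient descent through the model is an idea of Abbe & Sandon (2020) and Abbe et al. (2021). Here the number of parameters is fixed and the running time must be nearly optimal. One coordinate serves as a clock, and the others store the state of the search. In the black-box regime the clock is a ratchet driven by state-dependent noise, a mechanism due to Büttiker (1987). Li et al. (2022a) study noise-induced drift in SGD.

## 4. Convergence under the Best Parameterization

### 4.1. Lower Bounds for Open-Box and Black-Box VI

**Theorem 1.** *Let $N\ge n$. Let $(A,\phi_0,\eta)$ be chosen independently of the target, possibly at random. Suppose that for every $\Sigma^*\in\mathcal C_\kappa$, with probability at least $1/2$, the run reaches $f\le1$ within $T$ steps and is $\Delta$-stable up to and including that iterate. Then, for an absolute constant $c>0$,*
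$$T+1\ge\frac{c\,\kappa^{g/N}}{\Delta}\quad\text{(open-box)},\qquad T+1\ge\frac{c\,\kappa^{g/(2N)}}{d\Delta}\quad\text{(black-box, any }B).$$

Choosing $\eta$ for each target from a list of $k$ candidates weakens these bounds by at most a factor $k^{2/N}$. For fixed $d$ and polylogarithmic $\Delta$, a polylogarithmic number of steps requires $N=\Omega(\log\kappa/\log\log\kappa)$.

### 4.2. Parameterizations That Nearly Attain Them

**Theorem 2.** *Fix $d\ge2$, $N\ge n$ and $\varepsilon>0$. Fix either the open-box regime or a batch size $B\ge1$, and set*
$$T=\kappa^{\frac g{N-1}+\varepsilon}\quad\text{(open-box)},\qquad T=\kappa^{\frac g{2(N-1)}+\varepsilon}\quad\text{(black-box)}.$$
*For all sufficiently large $\kappa$ there is a random smooth parameterization on $\mathbb R^N$, independent of the target, with the following property. For every $\Sigma^*\in\mathcal C_\kappa$, with probability at least $0.9$, the run with $\phi_0=0$ and $\eta=1$ is $(d\log\kappa)$-stable for all time, and*
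$$f(\phi_t)\le\exp\!\big(-(t-T)/\log^{11}\kappa\big)\qquad\text{for all }t\ge T.$$

Since $g/(n-1)\le1/2$, the parameter count of a Cholesky factor suffices for $\kappa^{1/2+\varepsilon}$ exact steps or $\kappa^{1/4+\varepsilon}$ stochastic steps. The only randomness in the parameterization is a list of $O(\log\kappa)$ offsets that break ties.

### 4.3. Comparison with Langevin Dynamics

Unadjusted LD from $\mathcal N(0,I)$ needs $\Omega(\kappa)$ steps with any constant step size. Indeed, along an eigenvector of $\Sigma^*$ with eigenvalue $\lambda$, its variance obeys $v_{t+1}=(1-\eta/\lambda)^2v_t+2\eta$. Accuracy at $\lambda=1$ forces $\eta=O(1)$, and then the variance at $\lambda=\kappa$ grows by $O(1)$ per step.

Symmetry imposes the same rate on open-box VI.

**Proposition 1.** *In Theorem 1, suppose that $\phi$ is a list of any number of $d\times d$ matrices, each initialized at a multiple of $I$. Suppose also that $A(O\phi O^\top)=OA(\phi)O^\top$ for every orthogonal $O$, acting on each matrix in the list. Then $T+1\ge c\kappa/\Delta$ in the open-box regime, and $T+1\ge c\sqrt\kappa/(d\Delta)$ in the black-box regime.*

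This covers $A=\phi$, $A=e^\phi$, and products of such layers of any depth.

### 4.4. Conditioning in Arbitrary Coordinates

Call $A$ a *chart* if $N=n$ and $\phi\mapsto\Sigma(\phi)$ is a diffeomorphism onto an open set containing $\mathcal C_\kappa$. Let $\operatorname{cond}(\Sigma^*)$ be the condition number of $\nabla^2f$ at the minimizer. For every constant step size, the linearized gradient iteration has spectral radius at least $1-2/(\operatorname{cond}(\Sigma^*)+1)$. The next bound therefore applies even with a warm start and a step size tuned to the target.

**Theorem 3.** *Let $d\ge3$ and $\kappa\ge e^3$. Put $g'=g$ for odd $d$ and $g'=g-1$ for even $d$. There is $c_d>0$ such that every chart satisfies*
$$\max_{\Sigma^*\in\mathcal C_\kappa}\operatorname{cond}(\Sigma^*)\ge c_d\,\frac{\kappa^{g'/(n-1)}}{\log^3\kappa}.$$

The exponent is at least $\frac12-\frac1{2d-2}$. The proof joins two independent random covariances by a short path whose law is spread out at every time. This makes $\mathcal C_\kappa$ behave like an expander. Playing expansion against Euclidean volume follows Miller et al. (1997) and Gromov & Guth (2012). The closest conditioning results we know concern particular coordinates on the simplex (Datar & Ay, 2025) and a two-parameter family of metrics on covariances (Li et al., 2026).

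## 5. The Synthetic Gaussian

Hoffman and Ma's synthetic target has geometrically spaced eigenvalues. On such targets the matrix logarithm is nearly the best equivariant chart when $d\gg\log\kappa$. Milnor (1969) proved a related optimality property for the azimuthal equidistant map of a spherical cap.

**Proposition 2.** *Let $\Sigma^*$ have eigenvalues $\kappa^{(i-1)/(d-1)}$, $1\le i\le d$, and put $a=\frac12\log\kappa>0$. Every chart on symmetric matrices with $\Sigma(O\phi O^\top)=O\Sigma(\phi)O^\top$ for all orthogonal $O$ satisfies*
$$\operatorname{cond}(\Sigma^*)\ge\Big(\frac{\sinh a}{(d-1)\sinh(a/(d-1))}\Big)^2.$$
*The chart $A=e^\phi$ has $\operatorname{cond}(\Sigma^*)=(\sinh(a)/a)^2$.*

For their values $d=200$ and $\kappa\approx10^3$, both quantities are about $20$, and they differ by about one part in $10^4$. The symmetric chart $A=\phi$ has condition number $\kappa$. This agrees with the ordering they observed.

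## 6. Discussion

On centered Gaussian targets in fixed dimension, the number of parameters governs what the tangent field can gain, and gradient noise can gain about a further square root. The construction marks the limit of possible lower bounds and is not a practical method. Its constants depend badly on $d$ and $\varepsilon$, and it is tailored to Gaussians.

Three gaps remain. Theorems 1 and 2 differ by the one coordinate spent on the clock. For large $d$, the best exponent for charts lies between about $1/2$ and $1$. Finally, we do not know whether an equivariant parameterization can use noise to attain $\sqrt\kappa$.

## A. Proofs for the lower bounds

Unmarked matrix norms are operator norms. We give the positive definite matrices the Riemannian metric $\|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\|_F$, which is invariant under $\Sigma\mapsto G\Sigma G^\top$. Matrices at distance at most $r$ satisfy $\Sigma'\preceq e^r\Sigma$. The speed of $\Sigma(\phi)$ in direction $v$ is $\|J_v+J_v^\top\|_F$.

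We use two classical formulas.

- In the coordinates $\Sigma=Oe^{\operatorname{diag}x}O^\top$, Riemannian volume is a constant multiple of
$$\prod_{i<j}\sinh(|x_i-x_j|/2)\,dx\,dO,\tag{3}$$
where $dO$ is Haar measure (Helgason, 1984, Ch. I, §5).
- A uniformly random $k$-dimensional subspace of $\mathbb R^d$ is almost surely the graph of a linear map $X$ over a fixed such subspace. The density of $X$ is proportional to $\det(I+X^\top X)^{-d/2}$, the matrix Cauchy law (Gupta & Nagar, 2000, Ch. 4).

**Proof of Theorem 1.** Rescale $\phi$ so that $\eta=1$.

*Distance travelled.* In the open-box regime, (a) and (c) give $\sum_j\|\nabla f(\phi_j)\|^2\le2\Delta$. By Cauchy–Schwarz, the run stays within $R=\sqrt{2T\Delta}$ of $\phi_0$.

In the black-box regime, $f\le\Delta$ implies $\|S-I\|\le5\Delta$. By (2) and (b), $\|\hat g_j\|\le5\Delta\operatorname{tr}Z_j$. Markov's inequality gives $\sum_{j<T}\operatorname{tr}Z_j\le4dT$ with probability at least $3/4$. On that event the run stays within $R=20d\Delta T$ of $\phi_0$.

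Call $\phi$ a *witness* for a target if $\|\phi-\phi_0\|\le R$, $f(\phi)\le1$, and (b) holds about $\phi$. In both regimes, each target has a witness with probability at least $1/4$. By (1), a witness satisfies $e^{-3}\Sigma^*\preceq\Sigma(\phi)\preceq e^3\Sigma^*$.

*Counting targets.* Let $V$ be a uniformly random subspace of dimension $k=\lfloor d/2\rfloor$, and let $\Sigma_V=I+(\kappa-1)P_V$, where $P_V$ projects onto $V$. By Fubini's theorem, we can fix $(A,\phi_0)$ so that $\Sigma_V$ has a witness with probability at least $1/4$.

Cover the ball of radius $R$ about $\phi_0$ by at most $(1+4R)^N$ balls of radius $1/2$. Suppose $\Sigma_V$ and $\Sigma_W$ have witnesses in the same small ball. By (b), the witnesses' covariances are at distance at most $2$, so $\Sigma_V\preceq e^8\Sigma_W$. For a unit vector $v\in V$,
$$\|P_{W^\perp}v\|^2\le v^\top\Sigma_W^{-1}v\le e^8v^\top\Sigma_V^{-1}v=e^8/\kappa.\tag{4}$$

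We may assume $\kappa\ge2e^8$, since otherwise the theorem holds for small $c$. Then $V$ is the graph over $W$ of a map with $\|X\|\le\theta=\sqrt{2e^8/\kappa}\le1$. The matrix $X$ has $g$ entries. On $\{\|X\|\le1\}$ its density varies by a factor of at most $2^{kd/2}\le2^g$. Each small ball therefore serves a set of subspaces of probability at most $(2\theta)^g$, and
$$\tfrac14\le(1+4R)^N(2\theta)^g .$$
Since $g\le N$, this gives $1+4R\ge c\kappa^{g/(2N)}$. Substituting the two values of $R$ proves the theorem. With a list of step sizes, use one cover for each. □

**Proof of Proposition 1.** Take a witness $\phi$ for $\Sigma_V$. Let $O$ rotate by the angle $\theta=1/(1+2R)$ in a plane spanned by a vector of $V$ and a vector of $V^\perp$. Since $O$ fixes $\phi_0$, the Euclidean distance from $O\phi O^\top$ to $\phi$ is at most $2\theta R\le1$. By equivariance, $O\phi O^\top$ has $f\le1$ for the target $\Sigma_{OV}$. The argument for (4) gives $\sin\theta\le e^4/\sqrt\kappa$. Hence $1+2R\ge c\sqrt\kappa$. □

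## B. Proof of Theorem 2

Put $m=N-1\ge2$, $L=\log\kappa$ and $H=\operatorname{diag}(1,-1,0,\dots,0)$. Constants may depend on $d,N,B,\varepsilon$, but not on $\kappa$ or the target. We fix the constants $\rho,\delta,r,\iota,\eta_1$ below in that order, and then take $\kappa$ large.

### B.1. A search tree

The search is a quantized form of the preconditioned iteration in Hoffman and Ma's Lemma 1.

**Lemma 1.** *There is $C_0=C_0(d)$ with the following property. For every $\rho\ge3$ there are positive definite $Q_1,\dots,Q_b\preceq2eI$, with $\det Q_i\le1$ and $b\le C_0\rho^{g/2}\log^d\rho$, and a rule $\hat S\mapsto i$ on symmetric matrices. Whenever $0\preceq S\preceq I$ and $\|\hat S-S\|\le1/\rho$,*
$$S\preceq Q_i\preceq C_0(S+I/\rho).\tag{5}$$

*Proof.* Take a maximal $1$-separated subset of $\{I/\rho\preceq Q\preceq2I\}$. For any $x\in\mathbb R^d$ we have $\sum_{i<j}|x_i-x_j|\le g(\max x-\min x)$. Formula (3) and a volume comparison therefore bound the size of this subset by $O(\rho^{g/2}\log^d\rho)$.

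Let $Q$ be $e$ times the net point nearest to $\hat S+2I/\rho$. Then $S\preceq Q\preceq3e^2(S+I/\rho)$. If $\det Q\le1$, output $Q$. Otherwise $S+I/\rho$ has determinant at least $(3e^2)^{-d}$ and norm at most $2$. Its least eigenvalue is then bounded below in terms of $d$, and we output $I$. □

For words $w$ over $\{1,\dots,b\}$, define
$$\Gamma_\emptyset=I,\qquad\Gamma_{wi}=\Gamma_wQ_i^{-1/2},\qquad S_w=\Gamma_w^\top\Lambda^*\Gamma_w,\qquad\Lambda_w=(\Gamma_w\Gamma_w^\top)^{-1}.$$
Call the empty word *good*. Call $wi$ good if $w$ is good and (5) holds with $S=S_w$. A good word has $S_w\preceq I$, and a good $wi$ has $\Lambda_{wi}\preceq C_0(\Lambda^*+\Lambda_w/\rho)$.

Take $\rho\ge2C_0$ and $K=\lceil L/\log(\rho/C_0)\rceil$. Words of length $K$ are *leaves*. A good leaf has $\Lambda_w\preceq2C_0\Lambda^*+I/\kappa$, so
$$I/(2C_0+1)\preceq S_w\preceq I.\tag{6}$$

**Cells.** Choose $p_1,\dots,p_b$ in the open ball of radius $1/2$ in $\mathbb R^m$, at mutual distances greater than $4/\lambda$. This is possible with $\lambda=C_mb^{1/m}>4$. Put $D_k=\lambda^{K-k}$ and $D=D_0$. Define $y_\emptyset=0$, and $y_{wi}=y_w+D_kp_i$ for $|w|=k$.

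The *cell* of $w$ is the ball of radius $D_k$ about $y_w$. The doubled cells of its children are disjoint and lie in its interior. Let $\psi_w$ be a rescaled copy of a fixed smooth cutoff, equal to $1$ on the cell and $0$ outside the doubled cell.

As $\rho\to\infty$, the upper limit of $\log\lambda/\log(\rho/C_0)$ is at most $g/(2m)$. Fix $\rho$ so that
$$D\le C\kappa^{g/(2m)+\varepsilon/4}.\tag{7}$$

**A program that chooses a good child.** Consider the functionals $S\mapsto\operatorname{tr}(GSGW)$, where $G\in\{I,e^H\}$ and $W$ is symmetric and traceless. They span all linear functionals on symmetric matrices, because $e^HHe^H$ has nonzero trace. Fix a basis of them, scaled to be at most $1/4$ in absolute value on $\{0\preceq S\preceq I\}$.

An *instruction* consists of two points $p\ne p'$, called *sites*, a pair $(G,W)$, and a threshold $\nu$. Its value is $\mathrm{val}=\operatorname{tr}(GSGW)-\nu$. A token at $p$ must move to $p'$ if $\mathrm{val}\ge3\delta$, must stay if $\mathrm{val}\le-3\delta$, and may do either otherwise. A token elsewhere stays. Taking $W=0$ and $\nu=-1/2$ gives an unconditional move.

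Compare each basis functional with each multiple of $\delta$ in $[-1/4,1/4]$. Two matrices compatible with the same string of outcomes differ by at most $7\delta$ in each functional. Fix $\delta\le1/\lambda$ so small that they differ by at most $1/\rho$ in norm. Each attainable string then determines an $\hat S$, and hence an index $i$.

Give every prefix of a string its own site, with the empty prefix at $0$. Process the proper prefixes in order of length. For each, issue a conditional move to one extension and then an unconditional move to the other. Finally, send each attainable complete string to its $p_i$.

This is a program of constant length with $|\mathrm{val}|\le1/2$. Every permitted execution from $0$ ends at a site $p_i$ satisfying (5). Place all sites in the ball of radius $1/2$ with no three collinear, perturbing the $p_i$ if necessary. Choose $r\le1/100$ so that each site is at least $100r$ from every segment joining two other sites. Section B.5 imposes one more upper bound on $r$, depending only on $d$.

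### B.2. The parameterization

The coordinates are a clock $\tau\in\mathbb R$ and a register $y\in\mathbb R^m$, both starting at $0$. We give them step sizes $\eta_1$ and $\eta_2$. This is iteration (2) with $\eta=1$ in the coordinates $\phi=(\tau/\sqrt{\eta_1},y/\sqrt{\eta_2})$. Set
$$\gamma=L^{-2},\quad s=L^{-3},\quad\eta_2=L^{-10},\quad\ell=DL^{30},\quad\sigma=\tau/\ell .$$
In the open-box regime, let $r_k=rD_k$ and $R=D$. In the black-box regime, let $r_k=r$ and $R=1$.

There are $K$ stages, numbered from $0$. Each has a *probe* phase and a *carry* phase for every instruction, then a last probe with $W=0$ and $\nu=0$, and then an *update* phase. There are $P=O(L)$ phases in all, and phase $j$ occupies $\sigma\in[j,j+1]$. Put $\tau_0=P\ell$.

We use translates of two fixed smooth functions with values in $[0,1]$. The switch $\chi_j(\sigma)$ is supported in $[j+0.1,j+0.9]$ and equals $1$ on $[j+0.2,j+0.8]$. The ramp $\omega_j(\sigma)$ increases from $0$ to $1$ on $[j+0.4,j+0.6]$ and is constant on either side.

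Define
$$A(\tau,y)=\sqrt s\;\Gamma(\sigma,y)\,G(\sigma)\,e^{M(\sigma,y)}\,e^{U(\tau)I+h(\tau)H}\,e^{\beta(u)Y(y)},\qquad u=\tfrac12\log s+U(\tau).\tag{8}$$
The factors are as follows.

**Frames.** Let $j(k)$ be the update phase of stage $k$. With factors ordered from left to right, put
$$\Gamma=\prod_{k=0}^{K-1}\exp\Big(-\tfrac12\omega_{j(k)}(\sigma)\sum_{|w|=k}\sum_i\psi_{wi}(y)\log Q_i\Big).$$
During stage $k$, before the update, $\Gamma=\Gamma_w$ on the cell of each $w$ of length $k$. The function $\log\det\Gamma$ is nonnegative and nondecreasing in $\sigma$.

The curve $G(\sigma)$ lies in $\{e^{tH}:0\le t\le1\}$ and has bounded derivatives. In a probe phase it equals the instruction's $G$ on the support of $\chi_j$. Outside probe phases it equals $I$.

**Probes.** Let $a$ be the unit vector from $p$ to $p'$, chosen arbitrarily for the last probe. In stage $k$, for every $|w|=k$ and every site $p''$, put $x=(y-y_w-D_kp'')/r_k$. Add to $M$ the term
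$$-\chi_j\,\psi(x)\Big[\frac{s^2}d\Big(\frac{\|x\|^2}2+\nu\langle x,a\rangle\Big)I+s\langle x,a\rangle W\Big].$$
The cutoff $\psi$ equals $1$ for $\|x\|\le10$ and $0$ for $\|x\|\ge11$.

**Carries.** For every $|w|=k$, let a center $c_w(\sigma)$ move linearly in $\omega_j$ from $y_w+D_kp$ to $y_w+D_kp'-6r_ka$. Put $x=(y-c_w(\sigma))/r_k$, and add to $M$ the term
$$-\chi_j\,\tilde\psi_j(x)\,\frac{s^2}{2d}\|x-a\|^2I .$$
The cutoff $\tilde\psi_j$ equals $1$ on $\{\|x\|\le2,\ \langle x,a\rangle\ge\theta_j+\gamma\}$. It vanishes if $\|x\|\ge3$ or $\langle x,a\rangle\le\theta_j$, and its derivatives of order $i$ are $O(\gamma^{-i})$. The offsets $\theta_j$ are independent and uniform on $[-\delta,\delta]$. All terms of $M$ have disjoint supports.

**Clock.** Let $\iota>0$ be small, and set $U(0)=0$. For $\tau\le\tau_0$, take
$$
\begin{aligned}
&h=0,&&U'=\iota/(P\ell)&&\text{(open-box)},\\
&h=\iota\sin\tau,&&U'=\frac{\eta_1\iota^2}{Bd}\,(1-4\cos^2\tau\cos2\tau)&&\text{(black-box)}.
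\end{aligned}
$$
The second $U'$ has mean zero, so in that regime $U$ is periodic. Continue both functions smoothly:

- on $[\tau_0,\tau_0+1]$, keep the formula for $h$ and raise $U'$ to $1$ by convex interpolation;
- on $[\tau_0+1,\tau_0+2]$, keep $U'=1$ and taper $h$ to $0$, where it stays;
- on $[\tau_0+2,\tau_0+3]$, lower $U'$ to $\mu=\sqrt{C_3\eta_2/\eta_1}$, where it stays.

**Final chart.** Let $\Pi$ map the first $n-1$ coordinates of $\mathbb R^m$ isometrically onto the traceless symmetric matrices and annihilate the rest. Put
$$Y=2(C_4+1)\sum_{|w|=K}\psi_w(y)\,\Pi(y-y_w).$$
The function $\beta$ rises from $0$ to $1$ on $[-C_4-2,-C_4-1]$, with $|\beta'|\le2$. The constants $C_3$ and $C_4$ depend only on $d$ and are fixed in Section B.5. Since $\log s\to-\infty$, the last factor of (8) equals $I$ for $\tau\le\tau_0+3$.

**Derivative bounds.** Near any point, at most one factor of $\Gamma$ is nonconstant, and the factors after it equal $I$. The matrix $M$ and its first two $x$-derivatives are $O(s+s^2/\gamma^2)=o(1)$. Each $\tau$-derivative of $\Gamma$, $G$ or $M$ carries a factor $O(D/\ell)=O(L^{-30})$. Hence, everywhere in the coordinates $(\tau,y)$,
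$$\|A^{-1}\partial A\|_F+\|A^{-1}\partial^2A\|_F\le C_2,\tag{9}$$
where $C_2$ does not depend on $\eta_1\le1$ or on large $\kappa$.

Suppose $y$ lies in the cell of a good word $w$ and $\Gamma=\Gamma_w$. Then $\Gamma^\top\Lambda^*\Gamma\preceq I$. During an update in the cell of a good $wi$, this matrix is at most $Q_i^{1-\omega_j}\preceq2eI$. In both cases $\|S\|\le C_1s$ for a constant $C_1$, as long as $\tau\le\tau_0+2$.

Let $t^*$ be the first time that $\|S\|>C_1s$ or $\tau\ge\tau_0+2$.

### B.3. The clock advances

Put $T_1=L^3\ell^2$ in the open-box regime and $T_1=L^3\ell$ in the black-box regime. Since $T_1=\kappa^{O(1)}$ and $\operatorname{tr}Z_t$ is subexponential, with probability $1-o(1)$ we have $\operatorname{tr}Z_t\le L^{3/2}$ for all $t\le2T_1$.

**Lemma 2.** *With probability $1-o(1)$, we have $t^*\le T_1$, and up to time $t^*$:*

1. *each step from a point with $\tau\le\tau_0$ changes $\sigma$ by at most $L^2/(\ell R)$;*
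2. *$\sigma$ never falls more than $0.1$ below its running maximum.*

*Proof. Open-box regime.* Here $D_k/r_k$ is constant, so $\partial_\sigma M=O(s)$ and $J_\sigma=O(1)$ for $\tau\le\tau_0$. Thus
$$-\partial_\sigma f=\partial_\sigma\log\det A-\operatorname{tr}(SJ_\sigma)=\iota d/P+\partial_\sigma\log\det\Gamma+O(s)\in[c/P,\,C].$$
Each step increases $\tau$ by between $c/(P\ell)$ and $C/\ell$. On $[\tau_0,\tau_0+2]$ the increase is $\eta_1U'(d-\operatorname{tr}S)\ge c/(P\ell)$. All the claims follow.

*Black-box regime.* By (2) and (8),
$$\tau_{t+1}-\tau_t=\eta_1\big(U'\operatorname{tr}Z_t+h'\operatorname{tr}(HZ_t)\big)+O(s\operatorname{tr}Z_t).$$
This gives claim 1. We have $\mathbb E\operatorname{tr}Z_t=d$, while $\operatorname{tr}(HZ_t)$ has mean $0$ and variance $4/B$.

Define $\Psi$ by $\Psi'(\tau)=e^{\sin2\tau}$. Its third derivative is bounded. For $\tau_t\le\tau_0$, Taylor's theorem gives the conditional drift
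$$
\begin{aligned}
\mathbb E_t[\Psi(\tau_{t+1})-\Psi(\tau_t)]&=\eta_1\Psi'\Big(d\,U'+\frac{4\eta_1\iota^2}B\cos^2\tau_t\cos2\tau_t\Big)+O(\eta_1^3+s)\\
&=\eta_1^2\iota^2\Psi'/B+O(\eta_1^3+s).
\end{aligned}
$$
This is at least a constant $c>0$ when $\eta_1$ is small and $\kappa$ is large.

Raising $U'$ by $v\in[0,2]$ adds $\eta_1vd\Psi'+O(\eta_1^2v)\ge0$ to the first two Taylor terms. On the taper, the drift is $\eta_1d\Psi'+O(\eta_1^2+s)$. So the drift is at least $c$ at all times before $t^*$.

The increments are uniformly subexponential. Hence $\exp(-c'(\Psi(\tau_t)-ct/2))$, stopped at $t^*$, is a supermartingale for a small constant $c'$. By a union bound, with probability at least $1-(T_1+1)^2e^{-c'L^2}$,
$$\Psi(\tau_{t'})-\Psi(\tau_t)\ge c(t'-t)/2-L^2\qquad\text{for all }t<t'\le\min(t^*,T_1).$$
Since $e^{-1}\le\Psi'\le e$, the clock retreats by at most $eL^2$, and $t^*=O(P\ell)\le T_1$. □

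### B.4. The register executes the program

**Lemma 3.** *With probability $1-o(1)$, at time $t^*$ we have $\tau\ge\tau_0+2$ and $\|y-y_w\|\le r$ for a good leaf $w$.*

*Proof.* Let phase $j$ last from the first time $\sigma\ge j$ to the first time $\sigma\ge j+1$. By Lemma 2, no other phase acts on $y$ during that period. In the cell of $w$, with $|w|=k$, say that $y$ is *at site $p$* if it is within $8r_k$ of $y_w+D_kp$.

We show by induction over phases that stage $k$ executes the program with $S=S_w$, inside the cell of a good $w$. This keeps $\|S\|\le C_1s$, so only the clock can trigger $t^*$. All martingales below are stopped at the first violation of an asserted bound.

*The force in a probe.* Let $x$ be the coordinate at the current site. Up to terms independent of $y$,
$$f=\tfrac s2\operatorname{tr}\big(GS_wG\,e^Me^{2UI+2hH}e^M\big)-\operatorname{tr}M .$$
We have $M=O(s)$, $\partial_xM=O(\chi_js)$ and $|U|+|h|=O(\iota)$. Where the cutoff equals $1$, differentiation gives
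$$\nabla_xf=\chi_js^2\big(x-\mathrm{val}\cdot a+O(s+\iota)\big).$$
The implied constant depends only on $d$. Fix $\iota$ so that the error is at most $\delta/2$.

*The force in a carry.* Where the cutoff equals $1$, formula (1) gives
$$\nabla_xf=\chi_js^2(x-a)(1-\operatorname{tr}S/d).$$

*Tracking.* Put $\alpha=\eta_2s^2/r_k^2$ and $\alpha_t=\alpha\chi_j(\sigma_t)$. Let $x^*=\mathrm{val}\cdot a$ in a probe and $x^*=a$ in a carry. While the cutoff equals $1$,
$$x_{t+1}=x_t-\alpha_t(x_t-x^*+\xi_t+\zeta_t).$$
Here $\zeta_t$ is conditionally centered, with $\|\zeta_t\|\le C(1+\operatorname{tr}Z_t)/s$. In a probe, $\|\xi_t\|\le\delta/2$.

In a carry, $\xi_t$ also absorbs the motion of the center. By Lemma 2, that motion occurs only when $\chi_j=1$. It changes $x$ by at most $CDL^2/(r_k\ell R)\le CL^{-12}\alpha$ per step. So in a carry $\|\xi_t\|=O(s)\le\gamma/4$.

Restart time at the beginning of the phase. Let $n_0=0$ and $n_{t+1}=(1-\alpha_t)n_t-\alpha_t\zeta_t$. Unrolling the recursion gives
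$$\big\|x_t-x^*-\pi_t(x_0-x^*)\big\|\le\max_{i<t}\|\xi_i\|+\|n_t\|,\qquad\pi_t=\prod_{i<t}(1-\alpha_i).\tag{10}$$

Let $X_t$ be any coordinate of $\pm L^4n_t$. Since $CL^8\alpha/s^2\le1$ for large $\kappa$, the subexponential moment bound and convexity give
$$\mathbb E_te^{X_{t+1}}\le\exp\big((1-\alpha_t)X_t+CL^8\alpha_t^2/s^2\big)\le(1-\alpha_t)e^{X_t}+\alpha_te .$$
Hence $\mathbb Ee^{X_t}\le1+et$. Since $L^4\gamma=L^2$, Markov's inequality and a union bound show that, with probability $1-o(1)$, $\|n_t\|\le\gamma/4$ throughout all phases.

*Outcome of a probe.* We start with $\|x_0\|\le8$, so (10) keeps $x_t$ inside the ball of radius $10$. At least $c\ell R/L^2$ steps have $\chi_j=1$, so at the end $\pi_t\le e^{-cL^{12}}$. The probe therefore ends with $\|x-\mathrm{val}\cdot a\|\le\delta$. In particular $\|x\|\le1$.

*Outcome of a carry.* If $y$ is at a site other than $p$, it stays at least $5r_k$ from the center and does not move.

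Suppose $y$ is at $p$. Its position at the start of the phase is independent of $\theta_j$. So the event $\theta_j<\langle x_0,a\rangle<\theta_j+2\gamma$ has probability at most $\gamma/\delta$. These probabilities sum to $O(P\gamma)=o(1)$. Two cases remain.

- If $\langle x_0,a\rangle\le\theta_j$, the cutoff vanishes at $y$. The center moves in direction $a$, so the cutoff continues to vanish and $y$ does not move.
- If $\langle x_0,a\rangle\ge\theta_j+2\gamma$, the segment from $x_0$ to $a$ lies at least $\gamma$ inside the convex region where the cutoff equals $1$. By (10), $x_t$ stays in that region. The phase ends with $y$ within $2r_k$ of the center, and hence at site $p'$.

The first case holds when $\mathrm{val}\le-3\delta$, and the second holds when $\mathrm{val}\ge3\delta$. So the instruction is obeyed.

*End of a stage.* The program ends at a site $p_i$ with $wi$ good. The last probe leaves $y$ within $\delta r_k\le r_{k+1}$ of $y_{wi}$. Near that point $A$ is independent of $y$ during the update. The next stage therefore starts at site $0$ of the cell of $wi$. Finally, $r_K=r$ in both regimes. □

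### B.5. Convergence from a good leaf

In the cell of the leaf $w$, for $\tau\ge\tau_0+2$, we have $A=\Gamma_we^{uI+\beta(u)Y}$. The coordinates annihilated by $\Pi$ do not move.

Let $f_w(u,Y)$ be the objective for the scale matrix $\Gamma_we^{uI+Y}$. It depends on the target only through $S_w$. Let $F$ be its maximum over $|u|\le3$, $\|Y\|_F\le1$ and all $S_w$ satisfying (6). Choose $C_4\ge3$ so that, under (6), $f_w\le100F$ implies $|u|\le C_4$ and $\|Y\|_F\le C_4$. Require $2(C_4+1)r\le1/16$, so that $\|Y\|_F\le1/16$ at time $t^*$.

*Growing the scale.* While $u\le-2$ and $\|Y\|_F\le1/8$, we have $\|S\|\le1/10$ and $J_u=I+\beta'Y$. Thus $\|(I-S)J_u-I\|\le1/2$, and
$$\tfrac12\eta_1U'\operatorname{tr}Z_t\le\tau_{t+1}-\tau_t\le2\eta_1U'\operatorname{tr}Z_t .$$

The matrix $Y$ is frozen until $\beta>0$. From then on $U'=\mu$. Each step raises $u$ by at least $\frac12C_3\eta_2\operatorname{tr}Z_t$ and moves $Y$ by at most $C\eta_2\operatorname{tr}Z_t$, where $C$ depends only on $d$. Choose $C_3$ so that the total motion of $Y$ is at most $1/16$ while $u$ crosses $[-C_4-2,-1]$.

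The clock has a distance $O(\mu^{-1}\log L)$ to cover. By the law of large numbers, with probability $1-o(1)$ the run reaches $-2\le u\le-1$ within $L^{11}$ further steps. It does so with $\|Y\|_F\le1/8$, so $f\le F$ at that time.

*Linear convergence.* Write $X=(u,Y)$. On the compact set $|u|,\|Y\|_F\le C_4+1$, we have $f=f_w$ and $X$ is an affine function of $(\tau,y)$. Iteration (2) is then stochastic gradient descent in $X$, with step sizes of order $\eta_2$.

The matrix exponential is a diffeomorphism from symmetric to positive definite matrices. By (1), (2), (6) and compactness, on this set
$$\|\nabla_Xf\|^2\ge c\|S-I\|_F^2\ge c'f,\qquad\mathbb E\|\hat g_X\|^2\le C\|S-I\|_F^2\le C'f .$$

Let $V_t=f(\phi_t)$ until either $f\ge100F$ or a step $dX$ has norm greater than $1$. At that time, stop and set $V_t=100F$. Before stopping,
$$V_{t+1}\le V_t+\langle\nabla_Xf,dX\rangle+C\|dX\|^2 .$$
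For short steps this is Taylor's theorem, and for long steps it holds once $C$ is large. Hence $\mathbb E_tV_{t+1}\le(1-c\eta_2)V_t$.

Count time from the arrival above, and apply Ville's maximal inequality to the stopped supermartingale $(1-c\eta_2)^{-t}V_t$. With probability at least $0.99$, the process never stops and $V_t\le100F(1-c\eta_2)^t$ for all $t$. The arrival time is at most $2T_1$. By (7), this proves the stated convergence bound for large $\kappa$.

*Stability.* Before the arrival, $S\preceq I$ and $\log\det\Gamma\ge0$, so $f\le\frac d2L+O(\log L)$. Afterwards $f\le100F$. This gives (a).

By (9), in the coordinates $\phi$ we have $\|J_v\|_F=O(\sqrt{\eta_1})$ and $\|A^{-1}\partial_v^2A\|_F=O(\eta_1)$ everywhere. This gives (b) for small $\eta_1$.

In the open-box regime, $\|S\|$ is bounded at the iterates in terms of $d$. The steps have length $O(\sqrt{\eta_1})$, so $\|S\|$ is also bounded along them. By (1), $f$ is $1$-smooth along each step when $\eta_1$ is small. This gives (c). □

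## C. Proofs for conditioning in charts

Let $F$ now denote the inverse of $\phi\mapsto\Sigma(\phi)$. Let $s_+$ and $s_-$ be the extreme singular values of $dF$, from the Riemannian metric to the Euclidean one. At the minimizer, (1) gives $\partial_v^2f=\frac12\|J_v+J_v^\top\|_F^2$. Therefore $\operatorname{cond}=(s_+/s_-)^2$.

Constants in this appendix depend only on $d$. Write $e^x$ for $e^{\operatorname{diag}x}$, and put $\mathcal E(x)=\frac12\sum_{i<j}|x_i-x_j|$.

**Lemma 4.** *Let $O$ be Haar distributed on $SO(d)$. Let $\Xi$ be independent of $O$, supported within distance $1$ of $I$, with density at most $C$. Then $Oe^{x/2}\Xi e^{x/2}O^\top$ has density at most $C'e^{-\mathcal E(x)}$ with respect to Riemannian volume.*

*Proof.* Let $q_r(\Sigma)$ be the probability that $Oe^xO^\top$ is within distance $r$ of $\Sigma$. The density in question is at most $Cq_1$. Each $q_r$ is rotation invariant, and $\int q_3$ is the volume of a ball of radius $3$.

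Suppose $q_1(\Sigma)>0$. Every $\Sigma'$ within distance $1$ of the orbit $\{Oe^xO^\top\}$ has a rotation within distance $2$ of $\Sigma$. Hence $q_3(\Sigma')\ge q_1(\Sigma)$.

These $\Sigma'$ include all $Oe^{x'}O^\top$ with $\|x'-x\|\le1$. At least half of such $x'$, by measure, have all gaps $|x_i'-x_j'|\ge c$. By (3), the set of these $\Sigma'$ has volume at least $ce^{\mathcal E(x)}$. Integrating $q_3$ over it gives $q_1(\Sigma)\le Ce^{-\mathcal E(x)}$. □

**Proof of Theorem 3.** Put $L=\log\kappa$ and $k=\lfloor(d-1)/2\rfloor$, so that $g'=k(d-k)$.

*A short random path.* A *corner* is a vector with $k$ coordinates equal to $L-1$ and the rest equal to $1$. We move between corners by raising one low coordinate and then lowering one high coordinate, repeating as needed. The function $\mathcal E$ is affine along each move, and $(k+1)(d-k-1)\ge k(d-k)$. So $\mathcal E\ge g'(L-2)/2$ throughout.

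Let $O_0$ and $U$ be Haar distributed on $SO(d)$. Let $\Xi_0$ and $\Xi_1$ be Lebesgue-uniform on the symmetric matrices with $\|\Xi-I\|_F\le1/2$. Take all four independent. Factor $U$ into Givens rotations, in a fixed sequence of coordinate planes and with angles in $[-\pi,\pi]$.

We define $\Sigma_t=O_te^{x_t/2}\Xi_te^{x_t/2}O_t^\top$ for $t\in[0,1]$, on a deterministic schedule of $O(d^2)$ legs.

1. Start from $O_0$, $\Xi_0$ and a fixed corner.
2. For each Givens plane $(i,j)$ in turn, move $x_t$ to a corner where $i$ and $j$ are both low. Such a corner exists because $k\le d-2$. Then continuously multiply $O_t$ on the right by that Givens rotation.
3. Return to the first corner, and move $\Xi_t$ linearly from $\Xi_0$ to $\Xi_1$.

The path lies in $\mathcal C_\kappa$. Its endpoints are independent and identically distributed, because $O_0U$ is Haar distributed and independent of $O_0$.

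Each Givens rotation commutes with the current $e^{x_t/2}$, so it contributes bounded speed. The speed of the path is therefore at most $CL$.

At each fixed $t$, the matrix $O_t$ is Haar distributed and independent of $\Xi_t$. The Lebesgue density of $\Xi_t$ is at most $2^n$ times that of $\Xi_0$. By Lemma 4, $\Sigma_t$ has density at most $C\kappa^{-g'/2}$.

*Its image in the chart.* Consider closed Euclidean balls that contain $F(\Sigma_0)$ with probability at least $1/2$. The infimum of their radii is positive, since $F(\Sigma_0)$ has a bounded density. Choose such a ball $\mathcal B$ whose radius $r$ is less than twice that infimum. Every ball of radius $r/2$ then has probability less than $1/2$.

By independence, with probability at least $1/4$ we have $F(\Sigma_0)\in\mathcal B$ and $\|F(\Sigma_1)-F(\Sigma_0)\|>r/2$. On that event, the image path has length at least $r/2$ inside the doubled ball $2\mathcal B$. By Hölder's inequality,
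$$\frac r8\le CL\sup_t\mathbb E\big[s_+(\Sigma_t)\mathbf 1\{F(\Sigma_t)\in2\mathcal B\}\big]\le CL\Big(\kappa^{-g'/2}\int_{\mathcal C_\kappa\cap F^{-1}(2\mathcal B)}s_+^n\,d\mathrm{vol}\Big)^{1/n}.$$

Let $K_*=\max_{\mathcal C_\kappa}\operatorname{cond}$. Then $s_+^n\le K_*^{(n-1)/2}|\det dF|$. Since $F$ is injective, the integral is at most $CK_*^{(n-1)/2}r^n$. Cancelling $r$ gives
$$K_*\ge c\,\kappa^{g'/(n-1)}L^{-2n/(n-1)},$$
and $2n/(n-1)\le3$. □

**Proof of Proposition 2.** By equivariance we may take $\Sigma^*=e^x$ diagonal, with $x$ increasing. Then $F(\Sigma^*)$ commutes with all sign changes, so it is diagonal, with entries $F_1,\dots,F_d$.

Rotation in the plane $(i,j)$ has Riemannian speed $2\sqrt2\sinh(|x_i-x_j|/2)$ and parameter speed $\sqrt2|F_i-F_j|$. Hence
$$2s_-\sinh a\le|F_d-F_1|\le\sum_i|F_{i+1}-F_i|\le2(d-1)s_+\sinh\frac a{d-1},$$
which is the lower bound.

For $F=\frac12\log\Sigma$, the singular value on diagonal directions is $\frac12$. On the off-diagonal direction $(i,j)$ it is $t/(2\sinh t)$, with $t=|x_i-x_j|/2\le a$. The extreme ratio is $\sinh(a)/a$. □
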